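# Global Optimality Conditions beyond Lagrangean Duality in Maximizing the Euclidean Norm over Many Gaussian Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize $|x|^2$ over the intersection of $m$ ellipsoids of $\mathbb R^n$ that are independent Gaussian perturbations of the unit ball. With probability tending to one, an eigenvalue test on a tangent space characterizes global optimality, even in ranges of $m$ where there is a duality gap. For concentric ellipsoids, every local maximizer is global when $m=o(n^{2/3})$, although Lagrangean duality already fails at $m=n^{1/3+\delta}$. For non-concentric ellipsoids and a perturbation of small fixed size, a characterization holds while $m/n$ stays below an explicit constant. It includes a bound on the number of active constraints, superfluous if $m/n\leqslant7/8$. In this non-concentric range the global maximizer is computed from one semidefinite program and polynomially many convex quadratic programs. Both thresholds are sharp for the expected number of local maximizers.

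**Key words:** global optimality condition, convex quadratic constraints, duality gap, random instances, Kac–Rice formula

## 1. Introduction

In nonconvex quadratic programming, global optimality is usually recognized through a Lagrange multiplier. We examine what can be said when no multiplier does the job, for the problem

$$(\mathcal P)\quad\begin{cases}\text{maximize}& f(x):=\frac12\langle Ax,x\rangle+\langle a,x\rangle\\ \text{subject to}& x\in\mathcal C:=\{x\in\mathbb R^n: g_i(x)\leqslant0,\ i=1,\dots,m\}.\end{cases}$$

Here $A$ is positive semidefinite, the $g_i$ are quadratic with positive definite Hessians $Q_i$, and Slater's condition holds. At $\bar x\in\mathcal C$, with active set $I(\bar x)$, the Karush–Kuhn–Tucker (KKT) condition is

$$A\bar x+a=\sum_{i\in I(\bar x)}\mu_i\nabla g_i(\bar x),\qquad \mu_i\geqslant0.\tag{1}$$

We put $H:=\sum\mu_iQ_i-A$. For $m=1$, global optimality means that (1) holds with $H\succeq0$ [18]. For $m\geqslant2$ this is only sufficient; with two constraints, $H$ may have one negative eigenvalue at a global maximizer [19]. Hiriart-Urruty [12] found the missing condition for every $m$. If $t_d$ is the largest feasible step from $\bar x$ in the direction $d$, it can be written

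$$\langle Ad,d\rangle+\frac{2}{t_d}\langle A\bar x+a,d\rangle\leqslant0\quad\text{for all $d$ interior to the tangent cone at }\bar x.\tag{2}$$

He left its practical use open. No efficient way of checking (2) is known in general, although $(\mathcal P)$ can be solved to any accuracy in polynomial time for fixed $m$ [4]. By contrast, the local second-order condition

$$\langle Hd,d\rangle\geqslant0\quad\text{whenever }\langle\nabla g_i(\bar x),d\rangle=0\text{ for all }i\in I(\bar x)\tag{3}$$

is one eigenvalue test, on the largest subspace contained in that cone.

Our purpose is to determine *for how many constraints, on random data, the test (3) can replace condition (2)*. We take $f(x)=\frac12|x|^2$ and the Gaussian ellipsoids defined in Section 2. The following statements hold with probability tending to one as $n\to\infty$.

- For concentric ellipsoids and $m=o(n^{2/3})$, conditions (1) and (3) characterize global optimality. Yet within this range $H$ has about $\frac2{3\pi}m^{3/2}n^{-1/2}$ negative eigenvalues at the solution once $m\geqslant n^{1/3+\delta}$ (Theorem 2).
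- For non-concentric ellipsoids, a small perturbation and $m/n\to\alpha<\alpha_*$, with $\alpha_*$ explicit, global optimality is characterized by (1), (3) and a bound on $|I(\bar x)|$. There is a duality gap on an explicit subinterval of these $\alpha$ (Theorem 3).
- Under the same assumptions, a continuation method finds the global maximizer (Theorem 4).

For instance, when the parameter $h$ of the model equals $1$, strong duality is lost at $m\approx0.086\,n$, while every local maximizer remains global up to $m\approx0.567\,n$.

Earlier results on random problems of this kind establish exactness of the semidefinite relaxation when $m$ is fixed or small compared with $n$ [6, 24]. The absence of spurious local solutions in [5] also rests on a dual certificate. Such arguments are unavailable once there is a gap.

We count the local maximizers instead. The use of the Kac–Rice formula with random matrices comes from [1, 8], and was applied to one quadratic constraint in [9, 10]. The collapse of the count to one is proved for spherical spin glasses in [3, 13]. The limit in Theorem 2(a) has the form found by Fyodorov [8] for a spin glass in a critical field. Related work treats empirical risks [16] and approximate solutions of random equations [17]. These papers deal with smooth functions on fixed manifolds. Here the number of constraints grows and the active set is unknown. The main step is a change of variables that sums exactly over all active sets and multipliers.

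We do not treat other distributions or other objectives. Our conditions hold with high probability and are not certificates for an individual instance.

## 2. A global optimality condition

We write "w.h.p." for "with probability tending to one as $n\to\infty$". The letters $c,C$ denote positive constants, and $\varphi,\Phi$ are the standard normal density and distribution function. By $G_N$ we mean a GOE matrix of order $N$: it is symmetric, with independent centred Gaussian entries of variance $1$ off the diagonal and $2$ on it. We set $\det_+B=\det B$ if $B\succ0$ and $\det_+B=0$ otherwise; for the empty matrix, $\det_+B=1$. Standard Gaussian estimates [23] are used without comment. We also need the bound [15]

$$\mathbb P\big(\lambda_{\max}(G_N)\leqslant2\sqrt N(1-\delta)\big)\leqslant Ce^{-cN^2\delta^3},\qquad0<\delta\leqslant1.\tag{4}$$

The data of our problem are

$$f(x)=\tfrac12|x|^2,\qquad g_i(x)=\tfrac12(|x|^2-1)-\varepsilon Z_i(x),\qquad Z_i(x)=\tfrac12\langle W_ix,x\rangle+h\langle b_i,x\rangle .$$

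We assume the following:

- the $W_i$ are GOE matrices of order $n$, the $b_i$ are standard Gaussian vectors, and all are independent;
- $m=O(n)$ and $h\geqslant0$ is fixed;
- $\varepsilon=\sigma/\sqrt n$, where $\sigma>0$ is fixed and $\sigma(1+h)\leqslant\sigma_0$, a small absolute constant.

Let $\mathcal E$ be the event that $\|W_i\|\leqslant3\sqrt n$ and $|b_i|\leqslant2\sqrt n$ for all $i$. It fails with probability at most $e^{-cn}$. On $\mathcal E$:

- $Q_i=\mathrm{Id}-\varepsilon W_i$ lies between $\frac12\mathrm{Id}$ and $2\,\mathrm{Id}$;
- if $g_i(x)=0$, then $\frac12<|x|<2$ and $\langle\nabla g_i(x),x\rangle=\frac12\langle Q_ix,x\rangle+\frac12\in[\frac12,5]$.

When $h=0$, the problem amounts to maximizing $\min_i\langle W_iu,u\rangle$ over unit vectors $u$, whatever $\varepsilon$ is. In that case we agree to decrease $\varepsilon$ outside $\mathcal E$, so that the $Q_i$ are always positive definite.

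*Description of the KKT points.* For $r=|x|$ put

$$s_r^2=\frac{r^4}2+h^2r^2,\qquad \kappa(r)=\frac{r^2-1}{2\varepsilon s_r},\qquad\gamma_r=\frac r{\sqrt{r^2+h^2}},\qquad\beta_r=\frac{r^2+h^2}{s_r},$$

$$v_r=\frac{h^2}{r^2+2h^2},\qquad\omega_r=\beta_r^2\gamma_r^2=\frac{2(r^2+h^2)}{r^2+2h^2}\in[1,2].$$

The index $r$ is dropped when $r=1$. Direct calculation gives

$$\beta_r^2+v_r=1+\gamma_r^{-2},\qquad \frac{ds_r}{dr}=r\beta_r,\qquad\kappa'(r)=\frac{(2-\omega_r)r^2+\omega_r}{2\varepsilon rs_r}\geqslant\frac1{2\varepsilon rs_r}.\tag{5}$$

The constraints read $Z_i(x)\geqslant\kappa s_r$, and maximizing $f$ means maximizing the *margin* $\kappa$.

Let $x\ne0$ satisfy (1). Write $\mu=|\mu|\nu$, $Z_\nu=\sum\nu_iZ_i$ and $W_\nu=\sum\nu_iW_i$. Then, for some real $t$,

$$\nabla Z_\nu(x)=tx,\qquad H=\varepsilon|\mu|\,(t\,\mathrm{Id}-W_\nu).\tag{6}$$

We call *peak* a triple $(I,x,\nu)$, where $\nu\in\mathbb R^I$ is a unit vector with positive entries, such that:

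- $Z_i(x)=\kappa s_r$ for $i\in I$, and $Z_j(x)>\kappa s_r$ for $j\notin I$;
- $\nabla Z_\nu(x)=tx$ for some $t$;
- $t\,\mathrm{Id}-W_\nu$ is positive definite on the subspace orthogonal to $x$ and to the $\nabla Z_i(x)$, $i\in I$.

For $h>0$ we require $\frac12\leqslant r\leqslant2$. For $h=0$ we use homogeneity to take $r=1$, and we regard $\kappa\in\mathbb R$ as a free unknown. Throughout,

$$p=|I|,\qquad N=n-p,\qquad\ell=n-1.$$

For a fixed $x$, the following four objects are independent:

- the value $Z_i(x)$, of variance $s_r^2$;
- a standard normal $X_i$ such that $r^{-2}\langle\nabla Z_i(x),x\rangle=\beta_rZ_i(x)/s_r+\sqrt{v_r}\,X_i$;
- the projection of $\nabla Z_i(x)$ on $x^\perp$, of covariance $(r^2+h^2)\mathrm{Id}$;
- the compression of $W_i$ to $x^\perp$, a GOE matrix of order $\ell$.

For each $I$, the equations defining a peak therefore form a square system in $(x,\nu)$ that is a submersion in the data. By Sard's theorem, its solutions are almost surely nondegenerate, and none of them satisfies a further equation $\nu_i=0$ or $Z_j(x)=\kappa s_r$.

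*Calculation of the Jacobian.* Rotate $\mathbb R^I$ so that $\nu$ is the first basis vector. Let $L$ be the $(p-1)\times\ell$ matrix of the projected gradients of the other $p-1$ combinations of the $Z_i$. Let $B$ be the compression of $t\,\mathrm{Id}-W_\nu$ to $x^\perp$. With $X=\sum\nu_iX_i$ we have

$$t=\beta_r\kappa|\nu|_1+\sqrt{v_r}\,X .$$

The equation along $\nu$ has only a radial derivative. By (5), its modulus is $s_r\kappa'(r)D$, where

$$D=\Big|\,|\nu|_1-\frac{r\sqrt{v_r}}{s_r\kappa'(r)}X\Big| .$$

For $h=0$ we differentiate in $\kappa$ and get $sD$, with $D=|\nu|_1$. The remaining block is $\begin{pmatrix}L&0\\-B&L^{\mathsf T}\end{pmatrix}$, whose determinant has modulus $\det(LL^{\mathsf T})\,|\det B_{|\ker L}|$.

Thus, almost surely, every nonzero KKT point has independent active gradients, positive multipliers and a nonsingular form in (3). It follows that on $\mathcal E$ (and without restriction if $h=0$), *the local maximizers, the points satisfying (1) and (3), and the peaks are the same objects*.

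Moreover, a negative eigenvalue of $H$ at a global maximizer implies a duality gap. Indeed the dual optimum is attained, and without a gap it would be a KKT multiplier with $H\succeq0$, whereas the multiplier is unique.

We now apply the Kac–Rice formula [2, chapter 6]. The density of the equations at zero is $s_r^{-p}\varphi(\kappa)^p(2\pi(r^2+h^2))^{-\ell/2}$. We have $\mathbb E\det(LL^{\mathsf T})=(r^2+h^2)^{p-1}\ell!/N!$, and $B_{|\ker L}$ has the law of $t\,\mathrm{Id}-G_N$. Integration in polar coordinates gives the following.

**THEOREM 1.** *For a nonnegative rotation-invariant function $F$ of a peak and of the data,*

$$\mathbb E\sum_{\rm peaks}F=\sum_{p=1}^{\min(m,n)}\binom mp\frac{|S^\ell|\,\ell!}{(2\pi)^{\ell/2}N!}\iint\gamma_r^{\ell}\beta_r^{p-1}\varphi(\kappa)^p(1-\Phi(\kappa))^{m-p}\,\mathbb E\big[D\det{}_+(t\,\mathrm{Id}-G_N)\,F\big]\,d\nu\,d\kappa.\tag{7}$$

*Here $|S^\ell|$ is the area of the unit sphere. In the inner expectation, the data are conditioned on the equations and inequalities in the first two properties of a peak, and the law of $L$ is biased by $\det(LL^{\mathsf T})$.*

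### 2.1. GLOBAL OPTIMALITY WITH CONCENTRIC ELLIPSOIDS

Let $h=0$ and $m=o(n)$. Let $\mathcal N\geqslant1$ be the number of pairs $\pm x$ of local maximizers. Here $\gamma=1$, $\beta=\sqrt2$ and $t=\sqrt2\kappa|\nu|_1$.

*Reduction to the largest eigenvalue.* Let $\lambda_1>\lambda_2>\cdots$ be the eigenvalues of $G_{N+1}$, and put $\delta_j=\lambda_1-\lambda_{j+1}$. With one constraint in dimension $N+1$, the peaks are the two leading unit eigenvectors. If $F$ depends on $t$ and on the spectrum of $t\,\mathrm{Id}-G_N$, formula (7) then reads

$$\frac{|S^N|}{(2\pi)^{N/2}}\int\mathbb E[\det{}_+(t\,\mathrm{Id}-G_N)F]\,\frac{e^{-t^2/4}}{\sqrt{4\pi}}\,dt=2\,\mathbb E\,F(\lambda_1,(\delta_j)).\tag{8}$$

Consider the term $p=m$ of (7), and put $k=p-1$. Write

$$\nu=\frac{p^{-1/2}\mathbf 1+\eta}{\sqrt{1+|\eta|^2}},\qquad\eta\in\Lambda:=\{\eta\perp\mathbf 1:\ \eta_i>-p^{-1/2}\text{ for all }i\}.$$

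Then $d\nu=(1+|\eta|^2)^{-p/2}d\eta$, $p\kappa^2/2=t^2(1+|\eta|^2)/4$ and $D\,d\kappa=dt/\sqrt2$. Use (8) and $|S^\ell|\,\ell!=2^{\ell+1}\pi^{\ell/2}\Gamma(\frac\ell2+1)$. Half of this term becomes $\mathbb E[\Omega_k(\lambda_1)F]$, where

$$\Omega_k(t)=\Big(\frac2\pi\Big)^{k/2}\frac{\Gamma(\frac\ell2+1)}{\Gamma(\frac N2+1)}\int_\Lambda e^{-t^2|\eta|^2/4}(1+|\eta|^2)^{-p/2}\,d\eta .\tag{9}$$

*Calculation of $\Omega_k$.* Put $b=t^2/2+p$, $b_0=2N+p$ and $\psi(z)=z-\log(1+z)$. Let $\eta$ be Gaussian on $\mathbf 1^\perp$ with covariance $\mathrm{Id}/b$. Then

$$\Omega_k(t)=\Big[\Big(\frac4{b_0}\Big)^{k/2}\frac{\Gamma(\frac\ell2+1)}{\Gamma(\frac N2+1)}\Big]\cdot\Big(\frac{b_0}b\Big)^{k/2}\cdot\mathbb E\big[1_\Lambda(\eta)\,e^{p\psi(|\eta|^2)/2}\big].\tag{10}$$

We have $(\log\Gamma)'(z+1)=\log(z+\frac12)+O(z^{-2})$. Integrating over $[N/2,\ell/2]$ and expanding about the midpoint shows that the first factor is

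$$\exp\big(-(1+o(1))\,k^3/(48n^2)+O(k/n)\big).$$

Suppose $k/n^{2/3}\to\tau<\infty$, and write $t=2\sqrt N+\zeta N^{-1/6}$. For bounded $\zeta$, the second factor is $e^{-\tau\zeta/2}+o(1)$. For all $t\geqslant\sqrt n$, it is at most $e^{C\max(-\zeta,0)}$.

In the third factor, $V=b|\eta|^2$ is chi-square with $k$ degrees of freedom. The function $\psi$ is $1$-Lipschitz and $\psi(z)\leqslant z^2/2$. For $t\geqslant\sqrt n$ the exponent is thus at most $C+o(1)(V-2k)_+$, while $\mathbb Ee^{(V-2k)_+/4}\leqslant2$. The integrand is therefore bounded in $L^2$. For bounded $\zeta$, the exponent tends to $\tau^3/16$ in probability, and $\mathbb P(\eta\notin\Lambda)\leqslant pe^{-b/(2p)}\to0$.

Since $\frac1{16}-\frac1{48}=\frac1{24}$, we obtain $\Omega_k(t)=e^{\tau^3/24-\tau\zeta/2}+o(1)$ for bounded $\zeta$. Also $\Omega_k\leqslant n^{Cm}$ everywhere, by (9). Hence (4) makes $\Omega_k(\lambda_1)$ uniformly integrable. Finally, $N^{1/6}(\lambda_1-2\sqrt N)$ converges to the Tracy–Widom law of the GOE [22].

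The terms $p<m$ are negligible. Indeed $t\geqslant\sqrt n$ forces $\kappa\geqslant\sqrt{n/(2m)}$, so that their sum is at most

$$C\sum_{j\geqslant1}m^je^{-jn/(4m)}+2^mn^{Cm}e^{-cn^2}=o(1).$$

Suppose now $k/n^{2/3}\to\infty$. By (9), $\Omega_k(\lambda_1)\geqslant\Omega_k(2\sqrt N)$ on the event $|\lambda_1|\leqslant2\sqrt N$, whose probability is bounded below. At $t=2\sqrt N$, Šidák's inequality gives

$$\mathbb P(\eta\in\Lambda)\geqslant(1-2e^{-n/(2m)})^m=e^{-o(k^3/n^2)}.$$

On the other hand, $\mathbb P(V<(1-\delta)k)\leqslant e^{-c\delta^2k}$ and $k^3/n^2=o(k)$. Letting $\delta$ tend slowly to $0$ in (10), we get $\Omega_k(2\sqrt N)\geqslant\exp((1+o(1))k^3/(24n^2))$.

*Calculation of the inertia of $H$.* Let $n^{1/3+\delta}\leqslant m\leqslant Cn^{2/3}$. The matrix $t\,\mathrm{Id}-W_\nu$ vanishes on $x$. Its block on $\ker L$ is positive definite, with eigenvalues $\delta_j$. It therefore has as many negative eigenvalues as the Schur complement

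$$S=\lambda_1\mathrm{Id}-G_k-\sum_{j=1}^N\frac{Y_jY_j^{\mathsf T}}{\delta_j}.$$

Here the $Y_j\in\mathbb R^k$ are standard Gaussian, and $G_k$, the $Y_j$ and the spectrum $(\lambda_j)$ are independent. By the uniform integrability above, a property that $S$ has w.h.p. holds w.h.p. at every local maximizer.

Eigenvalue rigidity [7] states that, for every $\delta'>0$, w.h.p. each $\lambda_j$ is within $n^{\delta'-1/6}\min(j,N+2-j)^{-1/3}$ of its semicircle quantile. Put $j_0=\lfloor k^{7/8}\rfloor$. For $j$ larger than any fixed positive power of $n$, it follows that

$$\delta_j\geqslant cj^{2/3}n^{-1/6},\qquad\delta_j\sim(3\pi j/2)^{2/3}n^{-1/6}\ \text{ if }j=o(n).$$

It also follows that $\sum_{j>j_0}\delta_j^{-1}\sim\sqrt n$. Bernstein's inequality on a net of the sphere of $\mathbb R^k$ gives, w.h.p.,

$$\Big\|\sum_{j>j_0}\frac{Y_jY_j^{\mathsf T}-\mathrm{Id}}{\delta_j}\Big\|\leqslant Cn^{1/6}\big(k^{1/2}j_0^{-1/6}+kj_0^{-2/3}\big)=o(\sqrt n).$$

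Since $\lambda_1\sim2\sqrt n$ and $\|G_k\|=O(\sqrt k)$, we get

$$S=\sqrt n\,(\mathrm{Id}+o(1))-\sum_{j\leqslant j_0}Y_jY_j^{\mathsf T}/\delta_j .$$

As $j_0=o(k)$, the Gram matrix of $Y_1,\dots,Y_{j_0}$ is $k(\mathrm{Id}+o(1))$. The nonzero eigenvalues of the last sum are thus $(1+o(1))k/\delta_j$. We are left with counting the $j\leqslant j_0$ for which $\delta_j<(1+o(1))k/\sqrt n$. There are $(\frac2{3\pi}+o(1))k^{3/2}n^{-1/2}$ of them, this number being $o(j_0)$.

We have proved the following.

**THEOREM 2.** *Let $h=0$.*

(a) *If $m/n^{2/3}\to\tau\in[0,\infty)$, then*
$$\mathbb E\,\mathcal N\longrightarrow e^{\tau^3/24}\,\mathbb E\,e^{-\tau\zeta/2},$$
*where $\zeta$ has the Tracy–Widom law of the GOE. If $m/n^{2/3}\to\infty$ and $m=o(n)$, then $\mathbb E\,\mathcal N\geqslant\exp\big((1+o(1))\,m^3/(24n^2)\big)$.*

(b) *If $m=o(n^{2/3})$, then w.h.p. the global maximizer is unique up to sign, and $\bar x\in\mathcal C$ is a global maximizer if and only if it satisfies (1) and (3).*

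(c) *If $n^{1/3+\delta}\leqslant m\leqslant Cn^{2/3}$ with $\delta>0$ fixed, then w.h.p. $H$ has $(\frac2{3\pi}+o(1))\,m^{3/2}n^{-1/2}$ negative eigenvalues at every local maximizer. In particular there is a duality gap.*

Part (b) follows from (a) with $\tau=0$, because $\mathbb P(\mathcal N\geqslant2)\leqslant\mathbb E\,\mathcal N-1$.

### 2.2. GLOBAL OPTIMALITY WITH NON-CONCENTRIC ELLIPSOIDS

Now let $h>0$ and $m/n\to\alpha\in(0,\infty)$. Recall that $\gamma=(1+h^2)^{-1/2}$ and $\omega=2/(2-\gamma^2)$. For a standard normal $y$, put

$$M(\kappa)=\mathbb E[(\kappa-y)^2\mid y<\kappa]=1+\kappa^2+\kappa\varphi(\kappa)/\Phi(\kappa).$$

The conditional density of $z=\kappa-y$ is proportional to $e^{\kappa z-z^2/2}$ on $z>0$, so $M$ is increasing. Define $\kappa_\alpha$, $\rho$ and $\theta$ by

$$\alpha\,\Phi(\kappa_\alpha)M(\kappa_\alpha)=\omega,\qquad\rho=\alpha\Phi(\kappa_\alpha)=\frac\omega{M(\kappa_\alpha)},\qquad\theta=\gamma+\frac{1-\rho}\gamma.\tag{11}$$

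With $\omega=1$, the first equation is Gardner's formula for the perceptron [11]. The number $\rho$ increases with $\alpha$. Define also

$$\rho_*=1-\gamma^2,\qquad M(\kappa_*)=\omega/\rho_*,\qquad\alpha_*=\rho_*/\Phi(\kappa_*).\tag{12}$$

Then $\kappa_*>0$, and the inequalities $\alpha<\alpha_*$, $\rho<\rho_*$ and $\kappa_\alpha>\kappa_*$ are equivalent. All the estimates below are uniform for $(\sigma,h,\alpha)$ in compact subsets of the ranges considered.

The field $m^{-1/2}\sum Z_i$ has the law of $Z_1$, and on $\mathcal E$ we have $Z_1(x)\leqslant3\sqrt n\,s_r$ for all $x$. So, except with probability $e^{-cn}$, every feasible point has margin at most $3\sqrt{n/m}$. We fix $K>\max(3/\sqrt\alpha,\kappa_\alpha)$ and count only the peaks with $\kappa\leqslant K$. By (5) they satisfy $r\leqslant1+O(n^{-1/2})$, and $r=1+O(n^{-1/2})$ whenever $\kappa$ is bounded.

#### 2.2.1. *Summing over the active sets*

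Fix $\xi\in(0,1]$, and put $w=\gamma_r\sqrt{\xi\ell}$ and $\chi=\beta_rw=\sqrt{\xi\omega_r\ell}$. We encode the multipliers and the slacks in one vector $y\in\mathbb R^m$, like the cavity fields of statistical mechanics:

$$y_i=\kappa-\chi\nu_i\quad(i\in I),\qquad y_j=Z_j(x)/s_r\quad(j\notin I).$$

With $z_i=(\kappa-y_i)_+$, we recover $\kappa$, $I$ and $\nu$ from

$$|z|=\chi,\qquad I=\{i:z_i>0\},\qquad\nu=z/\chi.\tag{13}$$

Indeed $d|z|/d\kappa=|\nu|_1\geqslant1$, whereas (5) gives $|d\chi/d\kappa|\leqslant C\sigma(1+h)\leqslant\frac12$. So the first equation has at most one root. The Jacobian is

$$dy_I=\chi^{p-1}\big(|\nu|_1-d\chi/d\kappa\big)\,d\nu\,d\kappa .$$

In (7) we substitute

$$\gamma_r^\ell\beta_r^{p-1}=\chi^{p-1}w^N(\xi\ell)^{-\ell/2},\qquad\varphi(\kappa)^p=e^{\chi^2/2-wt+w\sqrt{v_r}X}\prod_{i\in I}\varphi(y_i).$$

Replacing $X$ by $X+w\sqrt{v_r}$ turns the factor $e^{w\sqrt{v_r}X}$ into $e^{v_rw^2/2}$. By (5), $\chi^2+v_rw^2=w^2+\xi\ell$. Thus

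$$\mathbb E\sum_{\rm peaks}F=C_n\,e^{\ell J(\xi)}\;\mathbb E^*[\tilde D\,\Pi\,F],\tag{14}$$

where

$$J(\xi)=\tfrac12(\xi-1-\log\xi),\qquad C_n=\frac{|S^\ell|\,\ell!\,e^{\ell/2}}{(2\pi\ell)^{\ell/2}}\sim2\sqrt{\pi n},$$

$$\Pi=\frac{e^{-U(w)}}{N!}\det{}_+(t\,\mathrm{Id}-G_N),\qquad U(w)=tw-\frac{w^2}2-N\log w .$$

Under $\mathbb P^*$, the variables $y_1,\dots,y_m,X$ are independent standard normal, $(\kappa,I,\nu)$ is given by (13), and

$$t=\beta_r\kappa|\nu|_1+v_rw+\sqrt{v_r}\,X.$$

The rest of the data has the conditional law of Theorem 1. The integrand is zero if (13) has no admissible root or if $p>n$. The factor $\tilde D$ is $D/(|\nu|_1-d\chi/d\kappa)$, taken after the shift of $X$. By (5) it is at most $3+|X|$, and it tends to $1$ when $|\nu|_1\to\infty$ with $X=O(\sqrt n)$.

For $t\geqslant2\sqrt N$, let $w_-\leqslant\sqrt N\leqslant w_+$ be the roots of $w^2-tw+N$. Since $U'(w)=-(w-w_-)(w-w_+)/w$, we have $U(w)\geqslant U(w_-)$ on $(0,w_+]$.

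**LEMMA 1.** *Let $N\geqslant1$, $w>0$ and $t$ be given.*

(i) *If $t\geqslant2\sqrt N$, then $(\mathbb E\,\Pi^2)^{1/2}\leqslant2(N+1)^{5/4}e^{U(w_-)-U(w)}$.*

(ii) *If $w\leqslant\sqrt N+C_0$, then $\mathbb E\,\Pi\leqslant e^{C\sqrt N}$ for all real $t$, with $C$ depending only on $C_0$.*

(iii) *As $N\to\infty$, uniformly for $t/\sqrt N$ in a compact subset of $(2,\infty)$,*
$$\mathbb E\,\Pi\sim\frac{e^{U(w_-)-U(w)}}{\sqrt{2\pi(N-w_-^2)}}.$$

*Proof.* (i) By [14], for $0<z<1$,

$$\sum_{N\geqslant0}\frac{z^N}{N!}\,\mathbb E\det(t\,\mathrm{Id}-G_N)^2=\frac{e^{t^2z/(1+z)}}{(1-z)^{5/2}(1+z)^{1/2}}.$$

Keep one term and take $z=w_-^2/(N+1)$. Then $t^2z/(1+z)\leqslant N+w_-^2$ and $(N+1)^N\leqslant e^{N+1}N!$. Hence

$$\mathbb E\det(t\,\mathrm{Id}-G_N)^2\leqslant e\,(N+1)^{5/2}(N!)^2e^{2U(w_-)}.\tag{15}$$

(ii) Let $t\geqslant2\sqrt N$. If $w\leqslant w_+$, then $U(w_-)-U(w)\leqslant0$. Otherwise this difference is at most $\int_{\sqrt N}^w(z-\sqrt N)^2z^{-1}dz\leqslant C_0^3$. So (i) applies.

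For $t<2\sqrt N$, the monotonicity of $\det_+$ and the Cauchy–Schwarz inequality give

$$\mathbb E\,\Pi\leqslant CN^{5/4}e^{w(2\sqrt N-t)}\,\mathbb P(\lambda_{\max}(G_N)<t)^{1/2}.$$

For $t=2\sqrt N(1-\delta)\geqslant0$, use (4) and $CN\delta-cN^2\delta^3\leqslant C'\sqrt N$. For $t<0$ the probability is at most $Ce^{-cN^2}$ by (4), and at most $e^{-Nt^2/4}$ by considering the diagonal entries. The geometric mean of these two bounds suffices.

(iii) The mean of $\det(t\,\mathrm{Id}-G_N)$ is the monic Hermite polynomial of degree $N$. By the Plancherel–Rotach formula [21], it is equivalent to $N!\,e^{U(w_-)}/\sqrt{2\pi(N-w_-^2)}$. The event $\lambda_{\max}(G_N)\geqslant t$ has probability at most $e^{-cN}$, so by (15) its contribution is negligible. ∎

#### 2.2.2. *Case where $p\leqslant\rho_*n$*

Take $\xi=1$. Call a peak *$\delta$-typical* if

$$|\kappa-\kappa_\alpha|\leqslant\delta,\qquad|p/n-\rho|\leqslant\delta,\qquad|t/\sqrt n-\theta|\leqslant\delta .$$

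Since $\kappa z_i=z_i^2+y_iz_i$, we have

$$\sqrt n\,\Xi:=tw-w^2-N=\sum_{i=1}^m\big(y_iz_i+1_{\{z_i>0\}}\big)-1+w\sqrt{v_r}\,X.\tag{16}$$

For fixed $\kappa$, Gaussian integration by parts shows that each summand has mean $0$ and variance $\Phi(\kappa)M(\kappa)+\Phi(\kappa)$.

The sums $\sum z_i^2$, $\sum z_i$ and $\sum1_{\{z_i>0\}}$ are monotone in $\kappa$. Apply Cramér's bounds to them at two points on either side of $\kappa_\alpha$. By (11), (13) and (16), the root $\kappa$ exists and gives $\delta$-typical values, except with $\mathbb P^*$-probability $e^{-cn}$.

If $p\leqslant\rho_*n$, then $w\leqslant\gamma\sqrt n+O(1)\leqslant\sqrt N+O(1)$. Lemma 1(ii) and (14) give, for all $\alpha$ and $\delta>0$,

$$\mathbb E\,\#\{\text{peaks with }p\leqslant\rho_*n\text{ that are not $\delta$-typical}\}\leqslant e^{-cn}.\tag{17}$$

Suppose now that $\rho<\rho_*$ and that $\delta$ is small. We have $\theta-2\sqrt{1-\rho}=(\gamma-\sqrt{1-\rho})^2/\gamma>0$. Typical values therefore satisfy $t\geqslant(2+c)\sqrt N$ and $w<\sqrt N$. By Lemma 1(iii), $\sqrt n\,\mathbb E^*[\Pi\mid y,X]$ is bounded on the typical set.

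We have $wU'(w)=\sqrt n\,\Xi$ and $w^2U''(w)=N-w^2$. A Taylor expansion of $U$ gives

$$\sqrt n\,\mathbb E^*[\Pi\mid y,X]=\frac{e^{-\Xi^2/(2V_1)}}{\sqrt{2\pi V_1}}+o(1)\quad\text{in probability},\qquad V_1=1-\rho-\gamma^2 .$$

The summands of (16), indexed by $\kappa$, form a Donsker class: they are sums of a Lipschitz family and of indicators of half-lines. Since $\kappa\to\kappa_\alpha$ in probability, $\Xi$ converges in law to a centred normal variable of variance $V_2=\omega+\rho+\gamma^2v$. By (5), $\omega+\gamma^2v=1+\gamma^2$, so that $V_1+V_2=2$. Dominated convergence in (14) yields

$$\mathbb E\,\#\{\delta\text{-typical peaks}\}\longrightarrow\frac{2\sqrt\pi}{\sqrt{2\pi(V_1+V_2)}}=1.\tag{18}$$

Lemma 1(i) and the Cauchy–Schwarz inequality also give a *transfer principle*. If a property fails on the typical set with $\mathbb P^*$-probability at most $e^{-cn}$, then it holds at all $\delta$-typical peaks, except with probability $e^{-c'n}$.

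#### 2.2.3. *Case where $p>\rho_*n$*

Fix $\kappa_1>\kappa_*$, and put $\rho_1=\omega/M(\kappa_1)<\rho_*$. We claim that, for all $\alpha$,

$$\mathbb E\,\#\{\text{peaks with }p>\rho_*n\text{ and }\kappa\geqslant\kappa_1\}\leqslant e^{-cn}.\tag{19}$$

Fix $p>\rho_*n$. Put $q=1-\max(N,1)/n$, and choose $\xi=(1-q)/\gamma^2<1$. If $N\geqslant1$, Lemma 1(ii) applies. If $N=0$, then $w=O(1)$ and $t\geqslant\sqrt{v_r}X$, so that $\mathbb E^*[\tilde D\Pi\mid y]$ is bounded. In both cases the contribution of $p$ is at most

$$e^{nJ(\xi)+o(n)}\;\mathbb P^*(|I|=p,\ \kappa\geqslant\kappa_1).\tag{20}$$

For fixed $\kappa\geqslant0$, compare the law of $z=\kappa-y$ given $y<\kappa$ with the half-normal law of the same second moment $M=M(\kappa)\geqslant1$. The logarithm of the ratio of the densities is concave, so the first density exceeds the second exactly on an interval. Subtract from a convex function of $z^2$ the affine function of $z^2$ that agrees with it at the ends of this interval. This shows that its mean is smaller under the first law. In particular $\mathbb Ee^{-\lambda z^2}\leqslant(1+2\lambda M)^{-1/2}$ for $\lambda\geqslant0$. For $p$ independent copies, Chernoff's bound gives

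$$\mathbb P\Big(\sum z_i^2\leqslant pMu\Big)\leqslant e^{-pJ(u)},\qquad0<u\leqslant1.\tag{21}$$

On the event in (20), round $\kappa$ up to a multiple $\hat\kappa$ of $n^{-2}$. Then:

- $y_i<\hat\kappa$ on $I$, and $y_j>\hat\kappa-n^{-2}$ off $I$;
- $\sum_I(\hat\kappa-y_i)^2\leqslant(1+o(1))\xi\omega n$.

Sum over $I$ and over the $O(n^2)$ values of $\hat\kappa$. We have $\binom mp\Phi(\hat\kappa)^p(1-\Phi(\hat\kappa-n^{-2}))^{m-p}\leqslant2$ and $M(\hat\kappa)\geqslant\omega/\rho_1$. By (21), the quantity (20) is at most

$$\exp\big(n[J(\xi)-qJ(\xi\rho_1/q)]+o(n)\big).$$

Since $\xi(1-\rho_*)=1-q$,

$$qJ\Big(\frac{\xi\rho_*}q\Big)-J(\xi)=\frac12\Big[q\log\frac q{\rho_*}+(1-q)\log\frac{1-q}{1-\rho_*}\Big]\geqslant0 .$$

Moreover $J(uu')\geqslant J(u)+J(u')$ for $u,u'\leqslant1$. The bracket in the exponential is therefore at most $-\rho_*J(\rho_1/\rho_*)<0$, uniformly in $p$. This proves (19).

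*If $\alpha\leqslant7/8$ and $\kappa_*<\kappa_1<\kappa_\alpha$, the restriction $\kappa\geqslant\kappa_1$ can be removed from (19).* There is nothing to prove if $\alpha<\rho_*$. Otherwise, note that $N\geqslant1$, and that $\kappa<\kappa_1$ forces at least $p$ of the $y_i$ to be less than $\kappa_1$. Since $\alpha\Phi(\kappa_1)<\rho<\rho_*$, this has probability at most $e^{-nR(q)+o(n)}$, where

$$R(q)=q\log\frac q{\alpha\Phi(\kappa_1)}+(\alpha-q)\log\frac{\alpha-q}{\alpha(1-\Phi(\kappa_1))}.$$

At $q=\rho_*$, both $R$ and $R'$ are positive, whereas $J((1-q)/\gamma^2)$ and its derivative vanish. For $\rho_*\leqslant q<\alpha$,

$$R''(q)\geqslant\frac1{\alpha-q}\geqslant\frac1{2(1-q)^2}=\frac{d^2}{dq^2}J\Big(\frac{1-q}{\gamma^2}\Big),$$

because $2(1-q)^2-(\frac78-q)=2(q-\frac34)^2$. Hence $J(\xi)-R(q)\leqslant-R(\rho_*)<0$, as required.

#### 2.2.4. *The global maximizer*

Let $\alpha<\alpha_*$, and fix $\kappa_*<\kappa_1<\kappa_2<\kappa_\alpha$. The limit (18) does not by itself show that a typical peak exists. We prove this by adding the constraints one at a time.

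Fix $0<\alpha_0<\min(\alpha,\rho_*)$, and let $\alpha_0n\leqslant j\leqslant m$. Let $T_j$ be the optimal margin under the first $j$ constraints. Let $\pi_j$ be the probability that some point of margin $\kappa_1$ satisfies these constraints. By convexity, this event coincides on $\mathcal E$ with $\{T_j\geqslant\kappa_1\}$. Three facts hold.

- *For the smallest $j$, we have $\pi_j\to1$.* All peaks then have $p\leqslant\rho_*n$, so (17) gives $T_j\to\kappa_{\alpha_0}>\kappa_1$ in probability.
- *We have $\pi_{j+1}\geqslant(1-\Phi(\kappa_1))\pi_j$.* The new constraint holds at a given point of margin $\kappa_1$ with probability $1-\Phi(\kappa_1)$.
- *We have $\pi_j(1-\pi_j)\to0$ uniformly in $j$.* By (17) and (19), $\mathbb P(\kappa_1\leqslant T_j\leqslant\kappa_2)\to0$ uniformly. On $\mathcal E$, the radius of the $i$-th ellipsoid in a direction $u$ is a $C$-Lipschitz function of $\varepsilon\langle W_iu,u\rangle$ and $\varepsilon h\langle b_i,u\rangle$, and $\kappa'\leqslant C/\varepsilon$. So $T_j$ agrees on $\mathcal E$ with a $C$-Lipschitz function of the Gaussian data. Compose that function with the ramp rising from $0$ at $\kappa_1$ to $1$ at $\kappa_2$. By the Gaussian Poincaré inequality, the composition has variance $o(1)$.

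The second fact prevents $\pi_j$ from jumping from near $1$ to near $0$. Hence $\pi_m\to1$. By (17) and (19), w.h.p. every global maximizer is a typical peak. By (18), w.h.p. there is no other typical peak. As $\delta$ is arbitrary, $\kappa$, $p/n$ and $t/\sqrt n$ converge in probability to $\kappa_\alpha$, $\rho$ and $\theta$ at that point.

*Calculation of the inertia of $H$.* Under $\mathbb P^*$, the compression $B$ of $t\,\mathrm{Id}-W_\nu$ to $x^\perp$ is $t\,\mathrm{Id}-G_\ell$. If $\theta<2$, that is, if $\rho>(1-\gamma)^2$, the semicircle law and the transfer principle give the number of negative eigenvalues stated below.

Let $\theta>2$, so that $B\succ0$, and put $u=x/r$. From (6) and $Z_\nu(x)=\kappa s_r|\nu|_1$ we obtain

$$t-\langle W_\nu u,u\rangle=\frac{2s_r\kappa|\nu|_1}{r^2}-t=\sqrt n\,\Big(\frac{(1-\gamma^2)(1-\rho)}\gamma+o(1)\Big).$$

Here we have used $\chi\kappa|\nu|_1=(\omega-\rho+o(1))n$ and $s\sqrt\omega=1/\gamma$.

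The projection $Y$ of $W_\nu u$ on $u^\perp$ is Gaussian with covariance $(1-\gamma_r^2)\mathrm{Id}$, and it is independent of $B$. The Stieltjes transform of the semicircle law is less than $1$ at $\theta$, so $\langle B^{-1}Y,Y\rangle\leqslant(1-\gamma^2)\sqrt n$. Since $(1-\rho)/\gamma>2-\gamma>1$, the Schur complement of $B$ is positive. For any fixed tolerance, these estimates fail with probability at most $e^{-cn}$. By the transfer principle, $H\succ0$.

*Beyond the threshold.* Let $\alpha>\alpha_*$. For small $\delta$, typical peaks have $p>\rho_*n$. By (17), w.h.p. no peak has $p\leqslant\rho_*n$.

Suppose in addition that $\Delta:=\gamma-\sqrt{1-\rho}$ lies in $(0,2v\gamma/3)$, as it does for $\alpha$ close to $\alpha_*$. In (14), take $\xi=1$ and keep only the $y$ that obey the laws of large numbers above and satisfy $\max|y_i|\leqslant\log n$. Then $t=\theta\sqrt n+\sqrt{v_r}X+o(\sqrt n)$. Restrict $X$ so that $t/\sqrt n-2\sqrt{1-\rho}\in[\delta,2\delta]$. For small $\delta$, this has probability at least $\exp(-n\Delta^4/(2v\gamma^2))$.

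On this event, $(U(w_-)-U(w))/n$ approaches, as $\delta\to0$,

$$\int_{\sqrt{1-\rho}}^\gamma\frac{(z-\sqrt{1-\rho})^2}z\,dz\geqslant\frac{\Delta^3}{3\gamma}>\frac{\Delta^4}{2v\gamma^2}.$$

By Lemma 1(iii), the expected number of peaks is at least $e^{cn}$.

This remains true if peaks are counted only on $\mathcal E$. To see it, note that $\max\nu_i=O(\log n/\sqrt n)$. The conditioning therefore adds to each $(W_i,b_i)$ a regression term that is below any fixed multiple of $\sqrt n$, except with probability $e^{-cn}$. The bias by $\det(LL^{\mathsf T})$ is harmless, since this determinant is a product of independent chi-square variables and satisfies

$$\mathbb E\det(LL^{\mathsf T})^2\leqslant(n+1)^2\big(\mathbb E\det(LL^{\mathsf T})\big)^2.\tag{22}$$

So $\mathcal E$ fails with conditional probability at most $e^{-cn}$, and by Lemma 1(i) that part of the count is negligible.

We can now state the result.

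**THEOREM 3.** *Let $h>0$, $0<\sigma(1+h)\leqslant\sigma_0$ and $m/n\to\alpha\in(0,\infty)$. Let $\rho$, $\theta$ and $\alpha_*$ be given by (11) and (12).*

(a) *If $\alpha<\alpha_*$, that is, if $\rho<1-\gamma^2$, then w.h.p. there is a unique global maximizer, and it has $(\rho+o(1))n$ active constraints. A point $\bar x\in\mathcal C$ is this maximizer if and only if it satisfies (1), (3) and*
$$|I(\bar x)|\leqslant(1-\gamma^2)\,n.\tag{23}$$
*If moreover $\alpha\leqslant7/8$, condition (23) can be omitted.*

(b) *If $\rho<(1-\gamma)^2$, then w.h.p. $H\succ0$ at the global maximizer. If $(1-\gamma)^2<\rho<1-\gamma^2$, then w.h.p. there is a duality gap, and the number of negative eigenvalues of $H$ at the global maximizer is*
$$n\Big(\frac1{2\pi}\int_\theta^2\sqrt{4-z^2}\,dz+o(1)\Big).$$

(c) *If $\alpha>\alpha_*$, then w.h.p. no local maximizer satisfies (23). For $\alpha$ in some interval $(\alpha_*,\alpha_{**})$, the expected number of local maximizers, counted on $\mathcal E$, grows exponentially with $n$.*

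**REMARKS 1.**

- If $h\leqslant1$, then $\rho_*\leqslant\frac12$ and $M(\kappa_*)\geqslant2>M(\frac12)$, so that $\alpha_*<0.73$. Condition (23) is then superfluous for all $\alpha<\alpha_*$.
- Measured by the proportion $\rho$ of active constraints, the two thresholds are $(1-\gamma)^2$ and $1-\gamma^2$. The ratio of the second to the first is $(1+\gamma)/(1-\gamma)$, which is unbounded as $h\to0$.

### 2.3. COMPUTING THE GLOBAL MAXIMIZER

We keep the assumptions of Theorem 3(a). Let $(\mathcal P_\lambda)$ be the problem in which each $W_i$ is replaced by $\lambda W_i$, with $0<\lambda\leqslant1$. This is our model with parameters $(\lambda\sigma,h/\lambda)$.

As $\lambda$ decreases, $\gamma$, $\omega$ and $\rho$ decrease, and $\gamma\to0$. So $\rho<1-\gamma^2$ for all $\lambda$, and $\rho<(1-\gamma)^2$ for some $\lambda_0>0$ depending only on $(h,\alpha)$. By Theorem 3(b), w.h.p. the optimal multiplier of $(\mathcal P_{\lambda_0})$ is the unique solution of the Lagrangean dual, which is a semidefinite program. The maximizer then follows from a linear system. We track this solution from $\lambda_0$ to $1$.

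*Regularity of typical peaks.* At a peak, put

$$I_-=\{i:\mu_i\geqslant n^{-2}\},\qquad I_+=\{i:g_i(x)\geqslant-n^{-2}\}.$$

Call the peak *regular* if:

- the matrix of the gradients $\nabla g_i(x)$, $i\in I_+$, has least singular value at least $1/n$;
- $\langle Hd,d\rangle\geqslant|d|^2/n$ on the subspace $E$ orthogonal to the $\nabla g_i(x)$, $i\in I_-$.

We show that, for small $\delta$, all $\delta$-typical peaks are regular, except with probability $e^{-cn}$. By the transfer principle and (22), we may argue under $\mathbb P^*$ and ignore the bias on $L$.

On $\mathcal E$, (1) gives $c\leqslant|\mu|_1\leqslant C$, whence $c/\sqrt n\leqslant|\mu|\leqslant C$. An index in $I_+\setminus I_-$ thus has $|y_i-\kappa|\leqslant C/n$. There are at most $\delta n$ such indices, except with probability $e^{-cn}$.

Write a vector of $\mathbb R^{I_+}$ as $e_0\nu+e$, with $e\perp\nu$, and form the corresponding combination of the gradients. Its projection on $x^\perp$ has norm at least $c|e|$, by the bound on the least singular value of a Gaussian matrix with $\ell$ columns and at most $(\rho+2\delta)n$ rows. Its radial part has modulus at least $c|e_0|-C\sqrt n\,|e|$. This gives the first property.

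For $d\in E$, (1) gives $|\langle d,x\rangle|\leqslant C|d|/n$. The projection of $E$ on $x^\perp$ has dimension at most $N+\delta n$, and it is independent of the compression of $W_\nu$ to $x^\perp$. Since $\theta>2\sqrt{1-\rho}$, we have $B\succeq c\sqrt n\,\mathrm{Id}$ on that projection. As $\|W_\nu\|\leqslant3n$ on $\mathcal E$, the radial part of $d$ changes the form by only $O(|d|^2)$. By (6), $\langle Hd,d\rangle\geqslant cn^{-1/2}|d|^2$, which gives the second property.

*One step of the continuation.* We use Robinson's contraction argument [20], keeping track of the constants. Let $\bar z=(\bar x,\bar\mu)$ be a regular peak of $(\mathcal P_\lambda)$, and let $z^0=(x^0,\mu^0)$ be within $n^{-C_1}$ of it. Put

$$S=\{i:\mu^0_i\geqslant\tfrac12n^{-2}\},\qquad T=\{i\notin S:g_i(x^0)\geqslant-\tfrac12n^{-2}\}.$$

Then $I_-\subset S\subset I\subset S\cup T\subset I_+$. Treat the constraints in $S$ as equalities and those in $T$ as inequalities, and drop the others. The KKT system becomes $0\in\Psi_\lambda(z)+\mathcal K(z)$, where

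$$\Psi_\lambda(x,\mu)=\Big(\sum\mu_i\nabla g_i(x)-x,\ -g(x)\Big)$$

and $\mathcal K$ is the normal cone to $\mathbb R^n\times\mathbb R^S\times\mathbb R^T_+$.

Let $P=\Psi_\lambda'(z^0)$. Evaluating $(P+\mathcal K)^{-1}$ means solving a quadratic program with independent linear constraints and an objective that is strictly convex on the feasible set. This map is continuous and piecewise affine. Each piece inverts a KKT matrix whose active set lies between $S$ and $S\cup T$. By regularity, its Lipschitz constant is at most $n^{C}$. The first two derivatives of $\Psi_\lambda(z)$ in $(z,\lambda)$ are also at most $n^C$ near $\bar z$.

Choose $C_1$ large, then $C_2$ larger, and let $|\lambda'-\lambda|\leqslant n^{-C_2}$. The map

$$z\longmapsto(P+\mathcal K)^{-1}\big(Pz-\Psi_{\lambda'}(z)\big)\tag{24}$$

is a $\frac12$-contraction of the ball of radius $n^{-C_1}$ about $\bar z$, and it moves $\bar z$ by at most $\frac14n^{-C_1}$. Its fixed point is within $\frac12n^{-C_1}$ of $\bar z$. One application of (24) to $z^0$ lands within $n^{-C_1}$ of this fixed point.

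At the fixed point, the multipliers in $S$ are positive, the dropped constraints are inactive, and $H$ is positive definite on the tangent space. It is therefore a local maximizer of $(\mathcal P_{\lambda'})$. Its margin differs by $o(1)$ from that of $\bar z$.

*The whole path.* Take a grid of mesh $n^{-C_2}$ in $[\lambda_0,1]$. At each grid point put $\kappa_1=(\kappa_*+\kappa_\alpha)/2$, and take $\delta$ small, uniformly along the grid. Use (17), (19), the regularity estimate and a union bound. W.h.p., at every grid point, all peaks of margin at least $\kappa_1$ are $\delta$-typical and regular.

Each step changes the margin by $o(1)$, so by induction the tracked peak remains typical and regular. At $\lambda=1$ it is the unique typical peak, hence the global maximizer. Each further application of (24) halves the error.

**THEOREM 4.** *Let $h>0$, $0<\sigma(1+h)\leqslant\sigma_0$ and $m/n\to\alpha\in(0,\alpha_*)$. W.h.p., for every $\eta\in(0,1)$, the above method returns a point within distance $\eta$ of the global maximizer. It solves one semidefinite program and at most $n^C+\log_2(1/\eta)$ convex quadratic programs. Here $C$ is an absolute constant, and the convex subproblems are assumed to be solved exactly.*

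## 3. Conclusion

In the Gaussian model studied here, two properties that are often proved together have different thresholds:

- the existence of a multiplier making the Lagrangean concave;
- the characterization of global optimality by first- and second-order information at the point.

The second property lasts much longer. Wherever it holds, the sign condition (2) on the whole tangent cone reduces w.h.p. to the eigenvalue test (3), supplemented if necessary by a count of the active constraints.

Beyond the thresholds we have proved that the *expected* number of local maximizers becomes large. We have not proved that non-global local maximizers then occur with high probability. It also remains to find a polynomial method in the concentric case for $m$ up to $o(n^{2/3})$.
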